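# A short proof of the inclusion theorem for stable RKHSs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reproducing kernel Hilbert space (RKHS) of sequences is called stable when all its elements are absolutely summable. Bisiacco and Pillonetto proved that absolutely summable, stable, finite-trace and square summable kernels form a strictly increasing chain of classes. We give a short, self-contained proof of the whole theorem. Its hardest part, the existence of a stable kernel that is not absolutely summable, is reduced to one observation: there is a $3\times3$ orthogonal projection whose entries have absolute values summing to $4$. No spectral theory or asymptotic estimate is needed. The same tools give a one-parameter family of kernels separating all four classes, and a brief proof of the stability condition for Mercer expansions.

## 1 Introduction

Every positive semidefinite kernel determines a Hilbert space of functions, its RKHS [1]. In linear system identification these spaces are used as sets of candidate impulse responses [12]. One then wants all candidates to be BIBO stable, that is, to lie in $\ell_1$. Kernels with this property are called stable. By a theorem of Carmeli, De Vito and Toigo [6], they are the kernels that map $\ell_\infty$ into $\ell_1$.

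This condition can be hard to check, so it is natural to compare it with summability conditions on the kernel entries. The main theorem of Bisiacco and Pillonetto [3] settles the comparison. Absolute summability implies stability, stability implies finite trace, finite trace implies square summability, and no implication can be reversed. The result has since been used in, e.g., [8, 11].

Two parts of the known proof are long. The stable kernel that is not absolutely summable takes up a separate paper [2]. It is built from matrices listing all sign vectors of a given length, and a norm of these matrices is estimated through the central limit theorem. The later continuous-time counterexample [4] starts from the same blocks. The other long part is the passage from finite trace to square summability, which in [3] goes through compactness, the spectral theorem and nuclear operators.

Without the positivity constraint, matrices that map $\ell_\infty$ into $\ell_1$ but are not absolutely summable are classical. They come from Macphail's series in $\ell_1$ that converges unconditionally but not absolutely [9]. See [10, 14] for later constructions, the second of which uses Hadamard matrices.

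Our first contribution is a proof of the full inclusion theorem that starts from the reproducing property and uses no result from [2, 3, 6]. The new ingredient is the counterexample. It is obtained by the familiar device of amplifying a small gap through tensor powers, applied here to a projection so that positivity is automatic. Second, we show that varying one scalar in this example moves it through all four classes, with explicit thresholds. Third, we recover the stability condition of [3] for Mercer expansions.

Section 2 fixes the notation and states a stability test. Section 3 presents the inclusion theorem and the counterexample, and Section 4 treats Mercer expansions. The proofs follow the conclusions, in the Appendix. The main theorem needs only Sections 6.1 and 6.2.

## 2 Overview on stable kernels and a quadratic stability test

A *kernel* is a real symmetric infinite matrix $K=(K_{ij})_{i,j\ge1}$ whose finite principal submatrices are positive semidefinite. Its RKHS $\mathcal H$ is the Hilbert space of real sequences that contains the columns $k_i$ of $K$ and has the reproducing property
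$$
\langle f,k_i\rangle_{\mathcal H}=f(i),\qquad f\in\mathcal H,\quad i\ge1 .
$$
In particular, $\langle k_i,k_j\rangle_{\mathcal H}=K_{ij}$. The kernel is *stable* if $\mathcal H\subseteq\ell_1$.

For a vector or a matrix, finite or infinite, $\|\cdot\|_1$ denotes the sum of the absolute values of the entries, and $\|\cdot\|_2^2$ the sum of their squares. Both may be $+\infty$, as may $\operatorname{tr}K=\sum_iK_{ii}$.

Let $\mathcal U$ be the set of finitely supported sequences with entries in $\{-1,0,1\}$, and put
$$
q(K)=\sup_{u\in\mathcal U}\,u^\top Ku .
$$

**Lemma 1 (Quadratic stability test).** *A kernel $K$ is stable if and only if $q(K)<\infty$.* ∎

This is a quadratic-form version of the criterion in [6]. Related statements appear in [3, 5, 7]. It is convenient here because each $u^\top Ku$ is a finite sum and because its direct proof takes a few lines.

## 3 Strict inclusions among four kernel classes

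As in [3], let $\mathcal S_s$ be the class of stable kernels, and let
$$
\mathcal S_1=\{K:\|K\|_1<\infty\},\qquad
\mathcal S_{ft}=\{K:\operatorname{tr}K<\infty\},\qquad
\mathcal S_2=\{K:\|K\|_2<\infty\}.
$$
Here $K$ ranges over kernels, each identified with its RKHS.

**Theorem 2 (Bisiacco and Pillonetto [3, Section 3]).** *The four classes satisfy*
$$
\mathcal S_1\subsetneq\mathcal S_s\subsetneq\mathcal S_{ft}\subsetneq\mathcal S_2\subsetneq\{\text{all kernels}\}.
$$
∎

In view of Lemma 1, the inclusions all follow from the chain of inequalities
$$
\|K\|_2\le\operatorname{tr}K\le q(K)\le\|K\|_1 .
$$

Strictness is delicate only for the first inclusion. Consider the matrix that subtracts from a vector of $\mathbb R^3$ its mean, together with its Kronecker powers:
$$
P=\frac13\begin{pmatrix}2&-1&-1\\-1&2&-1\\-1&-1&2\end{pmatrix},
\qquad
P_m=\underbrace{P\otimes\cdots\otimes P}_{m\text{ factors}} .
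$$
For $t>0$ define the block diagonal matrix
$$
K_t=\operatorname{diag}\big(tP_1,\ t^2P_2,\ t^3P_3,\ \dots\big). \tag{1}
$$
The counterexample is $K_{1/4}$. The entries of $P_m$ have absolute sum $4^m$. But $P_m$ is an orthogonal projection, so its quadratic form on sign vectors cannot exceed its size, which is $3^m$.

The block diagonal layout is taken from [2], whose blocks are also multiples of projections. What is gained with $P_m$ is that both quantities can be read off at once.

The remaining inclusions are shown to be strict by one-line examples from [3]. The next result is not needed for Theorem 2, but it shows that (1) alone would also do.

**Proposition 3 (One family separates all the classes).** *For every $t>0$ the matrix $K_t$ is a kernel, and*
$$
\begin{aligned}
K_t\in\mathcal S_1&\iff t<1/4, &\qquad K_t\in\mathcal S_s&\iff t<1/3,\\
K_t\in\mathcal S_{ft}&\iff t<1/2, &\qquad K_t\in\mathcal S_2&\iff t<1/\sqrt2 .
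\end{aligned}
$$
∎

## 4 The stability condition for Mercer expansions

By Theorem 2, a stable kernel is square summable. It therefore acts on $\ell_2$ as a Hilbert–Schmidt operator, and the spectral theorem provides a pointwise convergent expansion
$$
K_{xy}=\sum_i\lambda_i\rho_i(x)\rho_i(y),\qquad\lambda_i>0, \tag{2}
$$
with the $\rho_i$ orthonormal in $\ell_2$. Terms with zero eigenvalue are omitted.

Conversely, one may design a kernel through (2) and ask whether it is stable. Let $\mathcal U_\infty$ be the set of sequences with all entries equal to $\pm1$, and write $\langle\rho,u\rangle=\sum_x\rho(x)u(x)$.

**Theorem 4 (Bisiacco and Pillonetto [3, Section 5]).** *A kernel of the form (2) is stable if and only if*
$$
\sup_{u\in\mathcal U_\infty}\ \sum_i\lambda_i\langle\rho_i,u\rangle^2<\infty . \tag{3}
$$
∎

As in [3], the supremum is understood to be $+\infty$ if some $\rho_i$ in (2) is not in $\ell_1$, since the signs of $\rho_i$ then give $\langle\rho_i,u\rangle=+\infty$. The proof shows that the supremum equals $q(K)$. It does not use orthonormality.

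## 5 Conclusions

The position of stable kernels among the summability classes follows from three elementary inequalities and the quadratic stability test. The gap between stability and absolute summability is already present in a $3\times3$ projection, and Kronecker powers make it unbounded. Changing the decay rate of the resulting blocks produces kernels in each gap of the chain.

## 6 Appendix

### 6.1 Proof of Lemma 1

For $u\in\mathcal U$ let $g_u=\sum_iu_ik_i\in\mathcal H$. By the reproducing property, for every $f\in\mathcal H$,
$$
\|g_u\|_{\mathcal H}^2=u^\top Ku,
\qquad
\sup_{u\in\mathcal U}|\langle f,g_u\rangle_{\mathcal H}|
=\sup_{u\in\mathcal U}\Big|\sum_iu_if(i)\Big|=\|f\|_1 .
$$
Thus $q(K)<\infty$ says that the family $\{g_u\}$ is bounded in norm, while stability says that its inner products with each fixed $f$ are bounded. The first property implies the second by the Cauchy–Schwarz inequality. The second implies the first by the uniform boundedness principle. □

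**Remark 5.** For completeness, here is the standard direct proof of the last implication, in the spirit of [13]. If the family is unbounded, choose members $h_n$ with $\|h_n\|_{\mathcal H}\ge4^n$. Set $f=\sum_{n\ge1}\varepsilon_n3^{-n}h_n/\|h_n\|_{\mathcal H}$, where $\varepsilon_n=\pm1$ is the sign of the inner product of $h_n$ with the sum of the first $n-1$ terms (take $+1$ if it vanishes). Then
$$
|\langle f,h_n\rangle_{\mathcal H}|\ge\Big(3^{-n}-\sum_{j>n}3^{-j}\Big)\|h_n\|_{\mathcal H}\ge\tfrac12(4/3)^n\to\infty .
$$

### 6.2 Proof of Theorem 2

**1. $\mathcal S_1\subsetneq\mathcal S_s$**

For $u\in\mathcal U$ we have $u^\top Ku\le\|K\|_1$, so Lemma 1 gives the inclusion.

For strictness, note that $P=P^\top=P^2$ and $\|P\|_1=3\cdot\frac23+6\cdot\frac13=4$. Kronecker products of square matrices satisfy
$$
(A\otimes B)^\top=A^\top\otimes B^\top,\qquad
(A\otimes B)^2=A^2\otimes B^2,\qquad
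\|A\otimes B\|_1=\|A\|_1\|B\|_1 .
$$
Hence $P_m$ is an orthogonal projection on $\mathbb R^{3^m}$ with $\|P_m\|_1=4^m$. In particular, the blocks in (1) are positive semidefinite, so $K_{1/4}$ is a kernel, and
$$
\|K_{1/4}\|_1=\sum_{m\ge1}4^{-m}4^m=\infty .
$$
Now split $u\in\mathcal U$ into consecutive blocks $u^{(m)}$ of length $3^m$. Then
$$
u^\top K_{1/4}\,u=\sum_{m\ge1}4^{-m}\|P_mu^{(m)}\|_2^2
\le\sum_{m\ge1}4^{-m}\|u^{(m)}\|_2^2
\le\sum_{m\ge1}(3/4)^m=3 . \tag{4}
$$
By Lemma 1, $K_{1/4}$ is stable.

**2. $\mathcal S_s\subsetneq\mathcal S_{ft}$**

We average over signs, which is also the idea behind the trace computation in [3]. Let $u$ run over the $2^n$ sequences with $u_1,\dots,u_n=\pm1$ and all other entries zero. For $i,j\le n$, the average of $u_iu_j$ is $1$ if $i=j$ and $0$ otherwise. So the average of $u^\top Ku$ is $\sum_{i\le n}K_{ii}$, and it is at most $q(K)$. Thus $\operatorname{tr}K\le q(K)$, and Lemma 1 gives the inclusion.

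The rank-one kernel $K_{ij}=1/(ij)$ has finite trace. It is not stable, since its first column lies in $\mathcal H$ but not in $\ell_1$.

**3. $\mathcal S_{ft}\subsetneq\mathcal S_2$**

The $2\times2$ principal minors of a kernel are nonnegative, so $K_{ij}^2\le K_{ii}K_{jj}$. Summing over $i$ and $j$ gives $\|K\|_2^2\le(\operatorname{tr}K)^2$.

The kernel $\operatorname{diag}(1,\frac12,\frac13,\dots)$ is square summable and has infinite trace.

**4. $\mathcal S_2\subsetneq\{\text{all kernels}\}$**

The kernel with all entries equal to $1$ is not square summable. □

### 6.3 Proof of Proposition 3

Each $P_m$ is an orthogonal projection, so $K_t$ is a kernel and $\|P_m\|_2^2=\operatorname{tr}P_m=(\operatorname{tr}P)^m=2^m$. Therefore
$$
\|K_t\|_1=\sum_{m\ge1}(4t)^m,\qquad
\operatorname{tr}K_t=\sum_{m\ge1}(2t)^m,\qquad
\|K_t\|_2^2=\sum_{m\ge1}(2t^2)^m .
$$
This gives three of the thresholds. By Lemma 1, the fourth follows from
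$$
\frac23\sum_{m\ge1}(3t)^m\le q(K_t)\le\sum_{m\ge1}(3t)^m .
$$
The upper bound is (4) with $t$ in place of $1/4$.

For the lower bound, index the coordinates of $\mathbb R^{3^m}$ by $a\in\{0,1,2\}^m$. Let $x_m(a)$ be the element of $\{-1,0,1\}$ congruent to $a_1+\dots+a_m$ modulo $3$. When one index $a_j$ varies and the others are fixed, $x_m$ takes each of its three values once, so its mean over $a_j$ is zero.

The matrix $P_m$ is the product of the $m$ matrices $I\otimes\cdots\otimes P\otimes\cdots\otimes I$, the $j$-th of which subtracts the mean over $a_j$. Hence $P_mx_m=x_m$, and
$$
x_m^\top P_mx_m=\|x_m\|_2^2=\tfrac23\,3^m .
$$
Take $u=(x_1,\dots,x_n,0,0,\dots)\in\mathcal U$ and let $n\to\infty$. □

### 6.4 Proof of Theorem 4

Put $G(u)=\sum_i\lambda_i\langle\rho_i,u\rangle^2$ and let $S$ be the supremum in (3). By Lemma 1, it suffices to show that $S=q(K)$. Every $v\in\mathcal U$ has finite support, so (2) gives $G(v)=v^\top Kv$.

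If some $\rho_i$ is not in $\ell_1$, then $q(K)\ge\lambda_i\sup_{v\in\mathcal U}\langle\rho_i,v\rangle^2=\infty$, and both quantities are infinite.

Otherwise $G$ is a well-defined convex function from $\ell_\infty$ to $[0,\infty]$. Any $v\in\mathcal U$ is the midpoint of two elements of $\mathcal U_\infty$, obtained by replacing all its zeros by $+1$ or all by $-1$. So $G(v)\le S$, which proves $q(K)\le S$.

Conversely, let $u\in\mathcal U_\infty$, and let $v_n\in\mathcal U$ be its truncation to the first $n$ entries. Then $\langle\rho_i,v_n\rangle\to\langle\rho_i,u\rangle$ for each $i$. Fatou's lemma gives $G(u)\le\liminf_nG(v_n)\le q(K)$, so $S\le q(K)$. □
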